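# Agenda-manipulation by straw poll

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee ranks alternatives by binding pairwise majority votes. Its members vote strategically, know one another's preferences, and maximise expected utility without ties. The chair does not know their preferences, but can commit to an agenda that includes non-binding polls and coin tosses. We prove a revelation principle. Under any prior, and up to an arbitrarily small error, she can condition on the committee's entire majority preference over agendas, facing incentive constraints only from committees in which some member is never outvoted. For a generic finite list of committees, she therefore does almost as well as an informed chair whenever at least four rankings are reachable. If voters are lexicographic, she needs neither a prior nor coins. For every intransitive majority will, one fixed agenda places her favourite top-cycle alternative directly below the iterated Condorcet winners, and all but two of the remaining alternatives in her own order.

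## 1 Introduction

The chair of a committee rarely knows what its members want, and they have good reason not to tell her. How much of her power over the agenda survives this ignorance?

Curello and Sinander (2023) study a committee that builds a ranking through binding pairwise votes. They find a *regret-free* agenda, one whose outcome an informed chair could never unambiguously improve. Their voters are not strategic, and they identify this as the principal weakness of their model.

With strategic voters, their conclusion fails already for three alternatives (Example 1). One might expect the failure to be irreparable. The committee is now a privately informed agent, and such agents normally collect information rents.

We show that a committee differs from an individual in this respect. We let the chair commit to an agenda, toss coins, and hold *polls*: majority votes that rank nothing, but determine how the meeting proceeds. She still cannot overrule a binding vote, and she never uses individual ballots. Voters know one another's preferences, and have arbitrary expected-utility preferences over rankings, subject to a generic no-ties condition.

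Our main result, Theorem 1, describes what the chair can achieve under any prior. Call a voter a *representative* if he is on the winning side of every comparison between agendas. Up to an arbitrarily small error, the chair can act as if she were told the committee's majority preference over all agendas. The only proviso is that a committee *with a representative* must not prefer the agenda intended for another committee. The remaining committees generate no incentive constraints, even if all of their members would gain from a lie.

Two forms of regret-freeness follow. For a generic finite list of committees, the chair comes arbitrarily close to her full-information payoff against each committee with at least four reachable rankings (Corollary 1). And under any prior over committees without representatives, she can with high probability obtain her favourite among the partial rankings that an informed chair could secure while retaining some influence (Corollary 2).

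Our second result concerns *lexicographic* voters, who care most about the top position, then about the second, and so on. Without coins, any Condorcet winner must be ranked first, any Condorcet winner of the remainder second, and so forth. The next position must go to the top cycle of what is left. Theorem 2 gives a single agenda, with no coins and polynomially many polls, that concedes only two alternatives beyond this, whatever the majority will. A single cycle suffices, and the chair need not know where it is.

Both results rest on one construction. For each conjecture about the committee, the chair prepares a loop of agendas. If the conjecture is right, their outcomes form a majority cycle, which can lead the committee from any competing outcome to the one she intends. If the committee fails a test associated with the conjecture, the loop collapses to a single outcome. She then plays the loops off against each other, and the collapsed ones are absorbed.

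### 1.1 Related literature

The binding votes are those of Curello and Sinander (2023). The solution concept is sophisticated voting (Farquharson, 1969; McKelvey and Niemi, 1978). Miller (1977) and Banks (1985) determine what an informed agenda-setter can obtain under it, and Ali, Bernheim, Bloedel and Console Battilana (2022) do so without commitment. Ordeshook and Palfrey (1988) and Kleiner and Moldovanu (2017) study voters who are uncertain about one another.

The closest work is on implementation by voting trees. Building on Srivastava and Trick (1996), Horan (2012) characterises exactly implementable choice rules by a condition on pairs of states. Iglesias, Ince and Loh (2012) show that voting trees can perform computations. We borrow from this literature the idea of composing trees to exploit cycles, and the use of modules of a tournament. There, however, the designer may place any alternative at a leaf. Our chair can only call further votes, whose results she cannot predict.

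Approximation by lotteries is due to Matsushima (1988) and Abreu and Sen (1991), and our measurability condition is analogous to that of Abreu and Matsushima (1992). Corollary 1 resembles the generic surplus extraction of Crémer and McLean (1988). These mechanisms rely on individual reports and imposed outcomes. The prevalence of majority cycles in multidimensional spaces, including spaces of lotteries, goes back to Plott (1967), Zeckhauser (1969) and McKelvey (1976). We show that the chair can use such cycles without knowing them.

### 1.2 Roadmap

The model is set out in §2 and discussed in §3. The revelation principle and its corollaries are in §4, and lexicographic voters are treated in §5. Proofs are in the appendices.

## 2 Environment

There are $n\ge3$ alternatives. A *ranking* is a strict total order on them, written from top to bottom.

### 2.1 Interaction

In a *binding vote* on an unranked pair, the winner is ranked above the loser and transitivity is imposed. A *history* is a sequence of binding votes together with their results. The meeting ends when every pair is ranked.

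An *agenda* is a finite tree that prescribes one of three things at each non-terminal node:

- a binding vote on an unranked pair;
- a *poll*, meaning a majority vote between two continuations that ranks nothing;
- a *coin toss* between continuations, with rational probabilities.

There are countably many agendas. We write $\sigma\wedge\sigma'$ for a poll between $\sigma$ and $\sigma'$, and $p\sigma+(1-p)\sigma'$ for a coin toss between them. Chains $\sigma_1\wedge\sigma_2\wedge\cdots\wedge\sigma_k$ are bracketed from the left.

### 2.2 Committees

A *committee* $\theta=(u_1,\dots,u_I)$ consists of an odd number $I\ge3$ of voters, each with a von Neumann–Morgenstern utility over rankings. We assume that no voter is indifferent between two distinct lotteries with rational probabilities. This excludes only a null set of utilities. One lottery *beats* another if a majority strictly prefers it.

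The chair commits publicly to an agenda. Voters know $\theta$, and at every binding vote or poll, each supports the branch whose eventual outcome he prefers. Backward induction then gives each agenda $\sigma$ a unique *outcome* $\sigma(\theta)$, a rational lottery over rankings. We say that one agenda *beats* or *equals* another at $\theta$ if this is true of their outcomes.

A ranking is *reachable* at $\theta$ if it is the outcome of an agenda with no polls or coins.

### 2.3 The chair's problem

The chair has a strict order $\succ$ over alternatives and a utility over rankings. Her *informed payoff* at $\theta$ is the supremum of her expected utility over all agendas. She must choose her agenda without knowing $\theta$.

A voter is *lexicographic* if he has a strict order over alternatives, and compares two rankings by the highest position at which they differ.

**Example 1.** Let $\alpha\succ\beta\succ\gamma$. Committee 1 has three lexicographic voters, with orders $\alpha\beta\gamma$, $\beta\gamma\alpha$ and $\gamma\alpha\beta$. Committee 2 has the reversed orders. The outcome depends only on the first pair offered:

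| First pair | Committee 1 | Committee 2 |
|---|---|---|
| $\alpha,\beta$ | $\beta\gamma\alpha$ | $\alpha\gamma\beta$ |
| $\alpha,\gamma$ | $\alpha\beta\gamma$ | $\gamma\beta\alpha$ |
| $\beta,\gamma$ | $\gamma\alpha\beta$ | $\beta\alpha\gamma$ |

The only opening that produces the chair's own order from committee 1 produces its reverse from committee 2. So no agenda without polls is regret-free.

Now let her hold a poll between the first two openings. Committee 1 selects $\alpha\beta\gamma$, and committee 2 selects $\alpha\gamma\beta$. Neither result can be unambiguously improved.

## 3 Discussion

A poll can be a show of hands or a motion on the order of business. Polls are useless to an informed chair, who can replace each by its winning branch, so adding them does not move the benchmark. Coins may help her, and the informed payoff allows for this.

With non-strategic voters, polls would simply reveal the majority will. Our voters understand how each answer will be used, and answer accordingly.

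Commitment and complete information among voters are substantive assumptions. They fit a committee whose members know each other well and whose procedure is announced in advance.

## 4 A revelation principle

### 4.1 Which plans can be implemented?

Let $\Theta$ be a Borel set of committees. A *plan* assigns an agenda $\sigma_\theta$ to each $\theta\in\Theta$. It is *measurable* if each set $\{\theta:\sigma_\theta=\sigma\}$ belongs to the sigma-algebra generated by the events
$$\{\theta\in\Theta:\tau\text{ beats }\tau'\text{ at }\theta\},\qquad \tau,\tau'\text{ agendas}.\tag{1}$$
For finite $\Theta$, this says that committees with the same majority preference over agendas are treated alike.

A voter is *outvoted* on $\tau,\tau'$ if $\tau$ beats $\tau'$ although he prefers the outcome of $\tau'$. A *representative* is a voter who is never outvoted. By Lemma 4 in Appendix B, a committee has a representative exactly if its majority preference over agendas is transitive.

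**Definition 1.** A plan is *incentive-compatible* if, at each $\theta\in\Theta$ that has a representative, no $\sigma_{\theta'}$ with $\theta'\in\Theta$ beats $\sigma_\theta$.

Nothing is required of the other committees. We measure distances between lotteries by total variation.

**Theorem 1.** *Fix any prior on $\Theta$ and any measurable, incentive-compatible plan. For every $\varepsilon>0$, there is a single agenda $\sigma$ such that, with prior probability at least $1-\varepsilon$, the outcome $\sigma(\theta)$ lies within $\varepsilon$ of $\sigma_\theta(\theta)$.*

Conversely, a single agenda is a constant plan, hence measurable and incentive-compatible. The supremum of the chair's expected payoff over agendas therefore equals its supremum over such plans.

The constraints that remain can bind.

**Example 2.** Consider three voters who order the rankings as follows, best first:

1. $\alpha\beta\gamma,\ \beta\alpha\gamma,\ \beta\gamma\alpha,\ \alpha\gamma\beta,\ \gamma\alpha\beta,\ \gamma\beta\alpha$;
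2. $\beta\alpha\gamma,\ \beta\gamma\alpha,\ \alpha\beta\gamma,\ \alpha\gamma\beta,\ \gamma\beta\alpha,\ \gamma\alpha\beta$;
3. $\gamma\alpha\beta,\ \alpha\gamma\beta,\ \gamma\beta\alpha,\ \beta\gamma\alpha,\ \alpha\beta\gamma,\ \beta\alpha\gamma$.

Opening with $\alpha,\beta$ yields $\alpha\beta\gamma$, and opening with $\alpha,\gamma$ yields $\beta\gamma\alpha$. Every agenda yields a lottery over these two rankings, so voter 2 is a representative.

Suppose that an agenda obtains $\alpha\beta\gamma$ from committee 1 of Example 1 with probability $p$. Then that committee's answers to the polls lead to the opening $\alpha,\gamma$ with probability $p$. The present committee can give the same answers, so it obtains $\beta\gamma\alpha$ with probability at least $p$. An informed chair would get $\alpha\beta\gamma$ from both.

### 4.2 Regret-freeness

On generic finite lists of committees, neither condition of Theorem 1 restricts the chair, provided that agenda-setting has enough scope.

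**Corollary 1.** *Fix the number of committees in a finite list, and their sizes. For Lebesgue-almost every such list and every $\varepsilon>0$, a single agenda brings the chair within $\varepsilon$ of her informed payoff at every listed committee with at least four reachable rankings.*

Without genericity, we must ask what a majority preference over agendas reveals. It reveals how votes will go for as long as the chair's choices continue to matter.

Call a history $h$ *securable* at $\theta$ if some agenda, with no polls or coins along $h$, leads the committee to $h$, and not all continuations from $h$ have the same outcome. The empty history is securable whenever there is no representative.

**Corollary 2.** *Fix any prior over committees without representatives, and list the histories in any order of priority. For every $\varepsilon>0$, there is an agenda under which, with probability at least $1-\varepsilon$, the final ranking agrees with every vote in the highest-priority securable history.*

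## 5 Lexicographic voters

Suppose now that all voters are lexicographic. This is so, for example, if the ranking is the order in which candidates are offered a job, and each accepts independently with a common probability close to one.

The *majority will* $W$ records which alternative beats which according to the voters' orders. One ranking beats another exactly if it does so at the highest position where they differ. The outcome of an agenda without coins thus depends only on $W$. Every tournament is the majority will of some committee (McGarvey, 1953).

Remove from $W$ its Condorcet winner, then the Condorcet winner of the remainder, and so on for as long as one exists. Call the removed sequence the *prefix*, and let $Y$ be the set that is left. Then $Y$ is empty exactly if $W$ is transitive.

The *top cycle* $\operatorname{TC}(S)$ of a non-empty set $S$ consists of the members from which every other member can be reached by a $W$-path in $S$. It is strongly connected, and its members beat all other members of $S$.

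**Proposition 1.** *Let voters be lexicographic.*

*(a) The outcome of any agenda without coins begins with the prefix. If $Y\ne\varnothing$, the next alternative belongs to $\operatorname{TC}(Y)$.*

*(b) For any agenda without coins or polls, there is a majority will with an empty prefix under which $n-3$ alternatives are ranked in the reverse of $\succ$.*

Part (a) limits even an informed chair who uses no coins. Part (b) shows how far below this limit an ignorant one may fall. Polls nearly close the gap.

**Theorem 2.** *Let voters be lexicographic. There is an agenda, depending only on $\succ$, with no coins and $O(n^6)$ polls along any path, whose outcome under every intransitive majority will consists of:*

1. *the prefix;*
2. *then the $\succ$-best member of $\operatorname{TC}(Y)$;*
3. *then the remaining alternatives, all but at most two of which appear in the order $\succ$.*

Suppose, for instance, that three alternatives unknown to the chair form a cycle at the top, and that the voters unanimously oppose her on every pair of other alternatives. She still obtains her own order on all but three alternatives.

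## 6 Concluding remarks

The proof of Theorem 1 uses nothing specific to rankings. It needs only finitely many final outcomes, and a countable family of procedures that is closed under polls and coin tosses. It therefore applies equally to a principal who offers lotteries over finitely many contracts to a board that decides by majority.

The agendas may be long. Theorem 1 gives no bound on their length, and we have not optimised the exponent in Theorem 2. We leave open what can be done without commitment, or when voters are uncertain about one another.

## Appendices

### A Three lemmata

A *circuit* is a list of agendas $z=(z_1,\dots,z_L)$ such that, at *every* committee, each entry equals or beats its predecessor, where $z_L$ precedes $z_1$. Its *end* is $z_L$. At a given committee, $z$ is *constant* if all its entries are equal, and an agenda *dominates* $z$ if it beats every entry.

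The *running winners* of $y_1,\dots,y_k$ are the agendas $y_1\wedge\cdots\wedge y_j$ for $j=1,\dots,k$.

For a circuit $z$ and an agenda $x$, define the list $z\star x$ by
$$(z\star x)_j=x\wedge z_{j+1}\wedge\cdots\wedge z_L\wedge z_1\wedge\cdots\wedge z_j .$$
Once $x$ meets an entry that it does not beat, the running winner follows the circuit. Hence, at each committee,
$$z\star x\text{ equals }(x,\dots,x)\text{ if }x\text{ dominates }z,\text{ and equals }z\text{ otherwise.}\tag{2}$$
In particular, $z\star x$ is a circuit. The constructions in the next two lemmata combine the given agendas using polls alone.

**Lemma 1.** *(a) For any agendas $y_1,y_2,y_3$, there is a circuit with the following property. At any committee where they form a cycle, it has exactly their three outcomes, and its end equals $y_1$. At any other committee, it is constant.*

*(b) Let $z$ be a circuit, and let $g$ be an agenda that, at $\theta$, beats one entry and is beaten by another. Then there is a circuit $z'$ whose outcomes at $\theta$ are those of $z$ and $g$. Moreover, at every committee, either $z'$ is constant, or $z$ is non-constant and the ends of $z$ and $z'$ are equal.*

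*Proof.* (a) For $\{j,k,l\}=\{1,2,3\}$, let $y_j^*=y_j\wedge(y_k\wedge y_l)$. If the three agendas form a cycle, then $y_j^*$ equals $y_j$. Otherwise, every $y_j^*$ equals the best of the three. The running winners of $y_1^*,y_2^*,y_3^*,y_2^*,y_1^*$ are as required, whichever way the cycle runs.

(b) Let $z^*=z\star g$. At $\theta$, it equals $z$, and the outcomes of $z$ and $g$ form a strongly connected tournament. Every strongly connected tournament on at least three vertices has a Hamiltonian cycle (Camion, 1959). So we can choose $w_1,\dots,w_p$ from among $g$ and the entries of $z^*$ such that, at $\theta$, they list these outcomes once each, each beats its cyclic predecessor, and $w_p$ equals $z_L^*$. Let $z'$ be the running winners of
$$z^*_L,\ w_1,\dots,w_p,\ z_1^*,\dots,z_L^* .$$
Its outcomes at $\theta$ are as required.

Consider any committee. If $z^*$ is constant, then its entries equal or beat $g$, so $z'$ is constant. Otherwise $z^*$ equals $z$, and no $w_j$ dominates it. The last running winner then equals $z_L$, as does the first. In both cases $z'$ is a circuit. ∎

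We refer to the operation in (b) as *attaching* $g$.

**Lemma 2.** *Let $z^1,\dots,z^N$ be circuits. At a given committee, call one of them viable if it is non-constant and is dominated by no entry of any of them. There is an agenda that, at each committee with a viable circuit, equals the end of the first viable circuit. Every entry of every circuit can be reached in this agenda through polls alone.*

*Proof.* By repeating ends, give all circuits the same length $L$.

We first collapse the circuits that are not viable. Fix a circuit $z$. As $g$ ranges over all $NL$ entries, combine the agendas $g\wedge z_1\wedge\cdots\wedge z_L$ in a balanced tree of polls, and call the result $x$. Each of these agendas equals $g$ if $g$ dominates $z$, and equals $z_L$ otherwise. Since dominating agendas beat $z_L$, the agenda $x$ dominates $z$ exactly if some entry does.

Replace each $z$ by the corresponding $z\star x$. By (2), viable circuits keep their outcomes and all others become constant. Each new entry contains every original entry.

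Next, define the *merger* of circuits $z$ and $s$ to be the list whose $j$th entry is the $j$th entry of
$$z\star s_{j+1}\star\cdots\star s_L\star s_1\star\cdots\star s_j .$$
Polls create no new outcomes, so viable circuits are dominated by nothing that we construct. If $z$ is viable, the merger therefore equals $z$. If $z$ is constant, the merger equals $s\star z_1$, which equals $s$ if $s$ is viable and is constant if $s$ is constant.

Merge the circuits along a balanced binary tree that respects their order. The end of the resulting circuit is the desired agenda. ∎

This construction adds $O(L^2\log(2N))$ polls along any path.

The third lemma compresses a prediction about many votes into a single comparison of agendas.

**Lemma 3.** *Fix a history $h$ of length $T$ and two continuations $\varphi,\varphi'$ from $h$. For each $k\le T$, fix a continuation $\rho_k$ to be used if the committee first departs from $h$ at the $k$th vote. By adding at most $T+1$ polls along any path, and no coins, one can construct agendas $\xi,\xi'$ such that at every committee:*

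*(a) $\xi$ equals or beats $\xi'$;*

*(b) $\xi$ beats $\xi'$ exactly if $\varphi$ beats $\varphi'$ and every $\rho_k$, in which case $\xi$ equals $\varphi$;*

*(c) $\xi'$ equals $\varphi'$ or some $\rho_k$.*

*Proof.* Work backwards along $h$, starting from the pair $(\varphi\wedge\varphi',\varphi')$. Given the pair $(\xi,\xi')$ that follows vote $k$, let $\zeta$ hold that vote, continue with $\xi$ if it goes as in $h$, and continue with $\rho_k$ otherwise. Define $\zeta'$ likewise from $\xi'$. The new pair is $(\zeta\wedge\zeta',\zeta')$.

Properties (a) and (c) are clearly preserved. For (b), suppose that $\zeta$ beats $\zeta'$. Since $\zeta'$ equals or beats $\rho_k$, the agenda $\zeta$ cannot equal $\rho_k$. So $\xi$ beats $\rho_k$, and $\zeta$ equals $\xi$. Furthermore $\xi$ cannot equal $\xi'$, so it beats $\xi'$ by (a). Conversely, if $\xi$ beats both $\xi'$ and $\rho_k$, then $\zeta$ equals $\xi$ and beats $\zeta'$. Induction gives (b). ∎

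### B Proof of Theorem 1

Call a vector $v$, indexed by rankings, *positive* at $\theta$ if $u_i\cdot v>0$ for a majority of voters. The positive vectors form an open set. If $v\neq0$ is rational and its coordinates sum to zero, then exactly one of $v$ and $-v$ is positive.

#### B.1 Tests

For a finite family $G$ of agendas, let $\langle G\rangle$ be its closure under polls and coin tosses. For $q$ in the simplex $\Delta(G)$, write $q(\theta)=\sum_g q_g\,g(\theta)$. We regard rational points $q$ as agendas. At any given committee, each member of $\langle G\rangle$ equals some rational point of $\Delta(G)$.

Let $\mathcal L$ be the set of functions $\theta\mapsto\lambda(\tau(\theta)-\tau'(\theta))$, where $\lambda>0$ is rational and $\tau,\tau'\in\langle G\rangle$. Closure under coin tosses makes $\mathcal L$ a rational vector space.

Any finitely many $b_j\in\mathcal L$ can be written as
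$$b_j=\lambda(\tau_j-\tau_0)\quad\text{with common }\lambda\text{ and }\tau_0.\tag{3}$$
Indeed, if $b_j=\lambda_j(\pi_j-\pi_j')$, take $\lambda=\sum_j\lambda_j$ and $\tau_0=\sum_j(\lambda_j/\lambda)\pi_j'$, and obtain $\tau_j$ from $\tau_0$ by replacing $\pi_j'$ with $\pi_j$.

Let $b^+(\theta)$ be $b(\theta)$ if this is positive at $\theta$, and zero otherwise. Then $\mathcal L$ is closed under $b\mapsto b^+$, because $(\tau-\tau')^+=(\tau\wedge\tau')-\tau'$.

A *test* is a $d\in\mathcal L$ with $d=d^+$. A committee *passes* it if $d(\theta)\ne0$. If $d$ and $e$ are tests, then so is
$$d-(d-e)^+,\tag{4}$$
and it is passed by exactly the committees that pass both. To see this, note that (4) always equals $d$ or $e$, and vanishes whenever either does.

#### B.2 Committees without representatives

**Lemma 4.** *Suppose that at $\theta$, every voter is outvoted on some pair from $G$. Let $V$ be the real span of the vectors $g(\theta)-g'(\theta)$, for $g,g'\in G$.*

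*(a) For every non-zero linear functional $f$ on $V$, some positive $v\in V$ has $f(v)>0$.*

*(b) There are rational $v_1,v_2,v_3\in V$ such that $v_2-v_1$, $v_3-v_2$ and $v_1-v_3$ are positive.*

*Proof.* Rational vectors are dense in $V$.

(a) Suppose not. Then every rational $v\in V$ with $f(v)<0$ is positive. No $u_i$ is a negative multiple of $f$ on $V$, since that voter could not be outvoted on $G$.

Choose $w\in\ker f$ such that $u_i\cdot w\neq0$ for every voter whose utility is not a multiple of $f$ on $V$. A rational $v$ close to $w$ with $f(v)<0$ is favoured by a majority, all of whom must have $u_i\cdot w>0$. Thus $w$ is positive. So are nearby vectors with $f>0$, a contradiction.

(b) Suppose not. Then sums of positive rational vectors in $V$ are positive, so the closure of the positive vectors is a convex cone. This cone misses the non-empty open set of vectors whose negatives are positive. It therefore lies in a half-space $\{f\le0\}$, contradicting (a). ∎

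#### B.3 Construction of the agenda

We shall *discard* sets of committees on finitely many occasions. Each set can be given arbitrarily small probability, so the total can be kept below $\varepsilon$.

*Step 1: finitely many questions.* Finitely many agendas account for the plan outside an event of small probability. The event on which each is assigned can be approximated by a finite Boolean combination of events (1). So, after discarding, there is a finite list of events (1) such that $\sigma_\theta$ depends only on the set $J(\theta)$ of listed events containing $\theta$.

By lengthening the list and discarding again, we ensure that at each committee without a representative, every voter is outvoted in some comparison belonging to $J(\theta)$. In particular, $J(\theta)\ne\varnothing$ for these committees.

From now on, $J$ ranges over the values taken by $J(\theta)$ on the remaining committees, and $\sigma_J$ denotes the corresponding agenda. Let $H$ be the set of agendas compared in the listed events. We may assume $|H|\ge2$.

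*Step 2: a set of lotteries.* For each remaining $\theta$ with a representative, normalise the utility of its first representative to have range $[0,1]$. Let $\Gamma(\theta)$ be his smallest loss from replacing $\sigma_\theta$ by some $\sigma_J$ with a different outcome, or $1$ if there is none. By incentive-compatibility and the absence of ties, $\Gamma(\theta)>0$.

Choose a rational $\eta\in(0,1)$ with $3\eta\le\varepsilon$, so small that after discarding,
$$\eta+3\eta/\Gamma(\theta)\le\varepsilon\tag{5}$$
at every committee with a representative.

Let $G$ consist of the agendas $(1-\eta)\sigma_J+\eta\tau$, for all $J$ and all $\tau\in H$. Mixing two agendas in the same proportion with a third does not alter their comparison. Hence Lemma 4 applies at each remaining committee without a representative. Also, by (4), for each $J\neq\varnothing$ there is a test $d_J$ that is passed exactly when $J\subseteq J(\theta)$.

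For each $J$, choose a rational $x_J$ in the interior of $\Delta(G)$ whose outcome is within $2\eta$ of that of $\sigma_J$ at every committee. Choose $\kappa>0$ so small that every $x_J$ lies in the interior of
$$B=\Big\{q\in\Delta(G):\prod_g q_g\ge\kappa\Big\}.$$
Here interiors are relative to the affine hull of the simplex. The set $B$ is compact and convex, with a smooth boundary.

For $J\ne\varnothing$, call a circuit with entries in $\langle G\rangle$ a *$J$-circuit* if, at every committee:

- (i) each entry equals some rational point of $B$;
- (ii) it is constant if the committee fails $d_J$;
- (iii) if it is non-constant, the outcome of its end is within $3\eta$ of that of $\sigma_J$.

It *suits* $\theta$ if $J=J(\theta)$ and, at $\theta$, every rational point of $B$ is beaten by some entry.

*Step 3: each remaining $\theta$ without a representative is suited by some circuit.* Write $J=J(\theta)$ and $d=d_J$.

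At any $q\in B$, the directions that lead into the interior of $B$ include an open half-space. Their image in $V$ includes an open half-space of $V$, and hence a positive vector by Lemma 4(a). So $q'(\theta)-q(\theta)$ is positive for some rational $q'$ in the interior of $B$. By openness and compactness, there is a finite set $D$ of rational interior points such that $q'$ can always be chosen from $D$.

Take $v_1,v_2,v_3$ from Lemma 4(b), and choose $b_j\in\mathcal L$ with $b_j(\theta)=v_j$. For a large integer $m$, let
$$c_j=(b_j+md)^+-(b_j-md)^+ .$$
Since $d(\theta)$ is positive, $c_j(\theta)=v_j+md(\theta)$. At any committee that fails $d$, every $c_j$ vanishes.

Write $c_j=\lambda(\tau_j-\tau_0)$ as in (3), and for a small rational $\delta\in(0,\eta]$ let
$$y_j=(1-\delta)x_J+\delta\tau_j,\qquad j=1,2,3.$$
These agendas form a cycle at $\theta$, and are equal at any committee that fails $d$. At every committee, each equals a rational point within $\delta$ of $x_J$. For small $\delta$, Lemma 1(a) therefore turns them into a $J$-circuit.

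It remains to enlarge this circuit. At $\theta$, let $y_j$ equal the rational point $q_j$, which is within $\delta$ of $x_J$. For each $q'\in D$, translate the triangle $(q_1,q_2,q_3)$ by $q'-q_1$, in many equal steps. All the points visited lie within $2\delta$ of the segment from $x_J$ to $q'$, and so lie in $B$ if $\delta$ is small.

If the steps are short enough, then at $\theta$ each new vertex beats one vertex of the preceding triangle and is beaten by another. We may thus attach the vertices one at a time by Lemma 1(b), which preserves (i)–(iii). At $\theta$, the resulting circuit contains the outcome of every point of $D$. It therefore suits $\theta$.

*Step 4: selection.* There are countably many circuits. After a final discarding, a finite collection of $J$-circuits thus contains one that suits each committee without a representative. Order them by decreasing $|J|$, append the one-entry circuits $(x_J)$, and let $\sigma$ be the agenda of Lemma 2.

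Suppose that $\theta$ has no representative. By (i), a circuit that suits $\theta$ is viable. The first viable circuit is therefore a $J$-circuit with $|J|\ge|J(\theta)|$. By (ii), $J\subseteq J(\theta)$, so $J=J(\theta)$. By (iii), $\sigma(\theta)$ is within $3\eta\le\varepsilon$ of $\sigma_\theta(\theta)$.

Suppose instead that $\theta$ has a representative. Since $x_{J(\theta)}$ can be reached through polls alone, his utility from $\sigma$ is at least his utility from $\sigma_\theta$, less $2\eta$. Since $\sigma\in\langle G\rangle$, its outcome is within $\eta$ of a mixture of the outcomes $\sigma_J(\theta)$. That mixture costs him at most $3\eta$, so it puts weight at most $3\eta/\Gamma(\theta)$ on outcomes other than $\sigma_\theta(\theta)$. Now (5) completes the proof. ∎

### C Proofs of the corollaries

*Proof of Corollary 1.* For almost every list, the utilities of all voters in all committees are algebraically independent over the rationals. Assume this, and let $\Theta$ consist of the listed committees with at least four reachable rankings.

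No $\theta\in\Theta$ has a representative. The argument is a variant of Plott's (1967). The differences between four reachable rankings span a three-dimensional space, whose rational vectors are positive multiples of differences between outcomes. The utilities of any three voters are linearly independent on this space.

Given voters $i\ne j$, choose $v\neq0$ in this space with $u_i\cdot v=u_j\cdot v=0$. No other voter is indifferent to $v$. Replacing $v$ by $-v$ if necessary, at least $(I-1)/2$ of the others favour it. Perturb $v$ to a rational vector that $j$ favours and $i$ opposes. Then $i$ is outvoted.

Next, distinct $\theta,\theta'\in\Theta$ are separated by an event (1). Suppose not. Take coin-free agendas $\tau_0,\tau_1,\tau_2$ with distinct outcomes at $\theta$, and hence at $\theta'$. For $a\in\mathbb R^2$, let
$$b_a=a_1(\tau_1-\tau_0)+a_2(\tau_2-\tau_0).$$
For rational $a\ne0$, the vector $b_a(\theta)$ is positive at $\theta$ exactly if $b_a(\theta')$ is positive at $\theta'$.

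The punctured plane is connected, so some $a\neq0$ is a limit both of rational points where these vectors are positive and of rational points where they are not. Some voter of $\theta$ must then be indifferent to $b_a(\theta)$, and some voter of $\theta'$ to $b_a(\theta')$. The $2\times2$ determinant of their utility differences vanishes, contradicting algebraic independence.

Every plan on $\Theta$ is thus measurable and incentive-compatible. Choose a nearly optimal agenda for each committee, and apply Theorem 1 with the uniform prior and a sufficiently small error. ∎

*Proof of Corollary 2.* We claim that $h$ is securable at $\theta$ exactly if $\xi$ beats $\xi'$ for one of the countably many pairs that Lemma 3 associates with $h$. The 'if' part follows from Lemma 3(b).

Conversely, if $h$ is securable, there are continuations such that $\varphi$ beats every $\rho_k$, and a continuation $\psi$ from $h$ that does not equal $\varphi$. If $\varphi$ beats $\psi$, use the pair $(\varphi,\psi)$ in Lemma 3. Otherwise use $((1-\delta)\varphi+\delta\psi,\varphi)$, with $\delta>0$ rational and small enough that the first member still beats every $\rho_k$.

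Assign to $\theta$ the agenda $\xi$ of the first pair that certifies its highest-priority securable history. This plan is measurable and vacuously incentive-compatible, and its outcome agrees with that history for sure. Apply Theorem 1 with error $\varepsilon/2$. ∎

### D Proofs of Proposition 1 and Theorem 2

All agendas in this appendix are free of coins.

#### D.1 Preliminaries

Every ranking consistent with a history labels some leaf of every continuation from it. So if the members of a non-empty set of consistent rankings beat all other consistent rankings, the outcome belongs to that set. We call this the *dominance principle*.

Fix $W$. A ranking is *proper* if it begins with the prefix. If $Y\ne\varnothing$, its *head* is the alternative that comes next. Proper rankings beat improper ones, and proper rankings with different heads compare as their heads do.

*Proof of Proposition 1.* Part (a) follows from the dominance principle.

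For (b), let the first vote be on $x,y$. Let $x$, $y$ and a third alternative form a $W$-cycle and beat all others, and let $W$ reverse $\succ$ on the others. After the first vote, fill the positions from the top. Since $x$ and $y$ are never both eligible for a position, some eligible alternative always beats all other eligible ones. The ranking obtained by always choosing it beats every other consistent ranking, so it is the outcome of that branch. It reverses $\succ$ on the last $n-3$ alternatives. ∎

The next lemma adapts Miller's (1977) top-cycle theorem to binding votes.

**Lemma 5.** *Let $Y\neq\varnothing$, and consider a history consistent with some proper ranking. Let $S$ be the set of members of $Y$ not yet ranked below another member of $Y$. Each $x\in\operatorname{TC}(S)$ is the head of the outcome of some continuation without polls.*

*Proof.* We use induction on $|S|$. The case $|S|=1$ follows from the dominance principle.

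Otherwise, let $v\in S$ be at maximal $W$-distance from $x$ within $S$, so that $x\in\operatorname{TC}(S\setminus\{v\})$. A path from $x$ can enter $\operatorname{TC}(S\setminus\{x\})$ only directly from $x$, so $x$ beats some member $y$ of that set. Offer a vote on $x,v$. By induction, we can arrange head $x$ if $x$ wins and head $y$ if $v$ wins. The committee chooses the former. ∎

#### D.2 Proof of Theorem 2

We build a circuit $z^W$ for each intransitive $W$, and then apply Lemma 2. Fix such a $W$. Let $\ell$ be the length of its prefix, let $C=\operatorname{TC}(Y)$, and let $t$ be the $\succ$-best member of $C$.

*Step 1: a subset of the top cycle.* A *module* of a set of alternatives is a subset such that every other member of the set beats either all or none of it. Let $M$ be a maximal proper module of $C$ containing $t$, and let $K=(C\setminus M)\cup\{t\}$.

The set $K$ is strongly connected, being obtained from $C$ by contracting a module. It therefore contains a three-cycle through $t$, and every member of $C$ is beaten by a member of $K$. No proper module of $K$ contains $t$ and another alternative, since its union with $M$ would be a larger proper module of $C$. Consequently:

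> (∗) Any three-cycle through $t$ in $K$ can be enlarged to all of $K$ one alternative at a time, in such a way that each new alternative beats an earlier one and is beaten by an earlier one.

Indeed, a set at which this process stopped would be a module.

Choose a cycle $t\,W\,b\,W\,c\,W\,t$ in $K$. Enumerate $Y$ as $k_1=t,\ k_2=b,\ k_3=c,\ k_4,\dots,k_r$, beginning with the members of $K$ in an order given by (∗).

*Step 2: the intended history.* Let $h$ consist of the following $O(n)$ votes.

- (I) Each member of the prefix defeats the next, and the last defeats each member of $Y$.
- (II) Alternative $t$ defeats $k_r,k_{r-1},\dots,k_4$ in turn.
- (III) Each of $k_4,\dots,k_r$ defeats its $\succ$-successor among these alternatives, if it has one.

From $h$, let $\varphi$ first offer $t,c$, and let $\varphi'$ first offer $t,b$. Both then finish ranking $\{t,b,c\}$. They complete the ranking by a common rule that depends only on the resulting order of these three.

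Position $\ell+1$ goes to the highest of $t,b,c$. Under an arbitrary majority will, there are three cases.

- If one of the three beats the other two, then $\varphi$ equals $\varphi'$. Both choose among the same six rankings, and both select the better of the two that place this alternative highest.
- If the three form a cycle in the same direction as under $W$, then, as in Example 1, position $\ell+1$ goes to the one that beats the alternative left out of the first vote. This is $t$ under $\varphi$ and $b$ under $\varphi'$, so $\varphi$ beats $\varphi'$.
- If they form the opposite cycle, that position goes to $c$ under $\varphi$ and to $t$ under $\varphi'$, so $\varphi'$ beats $\varphi$.

*Step 3: threats.* Call $y\in K$ a *partner* if $t\,W\,y\,W\,y'\,W\,t$ for some $y'\in K$. We choose continuations $\rho_k$ whose outcomes under $W$ are improper or are headed by a partner.

After a departure in (I), every outcome is improper. After a departure in (III), Lemma 5 provides head $b$.

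Suppose that $k_j$ defeats $t$ in (II), leaving $S=\{k_2,\dots,k_j\}$ in Lemma 5. The set $K_j=K\cap\{k_1,\dots,k_j\}$ is strongly connected, so $t$ beats some member of $A=\operatorname{TC}(K_j\setminus\{t\})$. If $A$ also contains an alternative that beats $t$, then its strong connectedness supplies a partner. If not, then some member of $K_j\setminus A$ beats $t$ and loses to all of $A$, which again supplies a partner in $A$.

Moreover, $A\subseteq\operatorname{TC}(S)$. If $S$ does not meet $M$, then $S\cap C=K_j\setminus\{t\}$, so $\operatorname{TC}(S)=A$. If $S$ meets $M$, then $K_j=K$ and any member of $S\cap M$ can stand in for $t$. In that case $S\cap C$ is strongly connected and equals $\operatorname{TC}(S)$. Lemma 5 now provides the continuation.

*Step 4: the circuit.* Let $\xi,\xi'$ be given by Lemma 3. Under $W$, the continuation $\varphi$ beats $\varphi'$ and every $\rho_k$, so $\xi$ has head $t$. The outcome of $\xi'$ is proper by Proposition 1(a), so its head is a partner $b'$ by Lemma 3(c). Choose $c'\in K$ with $t\,W\,b'\,W\,c'\,W\,t$.

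For each $x\in K$, Lemma 5 gives an agenda $g_x$ with head $x$ under $W$. Apply Lemma 1(a) to $\xi,\xi',g_{c'}$. Then attach the agendas $g_x$ for $x\in K\setminus\{t,b',c'\}$, in an order given by (∗). Call the result $z^W$. It has two properties.

First, under $W$, every agenda is beaten by an entry of $z^W$. This is because every outcome has its head in $C$, while the heads of the entries exhaust $K$.

Secondly, suppose that $z^W$ is non-constant under some majority will. By Lemma 1, its end equals $\xi$, and $\xi$ does not equal $\xi'$. By Lemma 3, its end then equals $\varphi$, and $\varphi$ beats $\varphi'$. By Step 2, $t,b,c$ form a cycle under that will, and the end's outcome is consistent with $h$ and has $t$ in position $\ell+1$.

*Step 5: selection.* Order the circuits $z^W$ by increasing $\ell$, and for equal $\ell$ from the $\succ$-best $t$ to the $\succ$-worst. Let $\sigma$ be the agenda of Lemma 2.

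Let the true majority will $W^*$ be intransitive, with corresponding $\ell^*$, $C^*$ and $t^*$. By the first property, $z^{W^*}$ is viable. So $\sigma$ equals the end of a non-constant circuit $z^W$ that comes no later than $z^{W^*}$. In particular, $\ell\le\ell^*$.

By the second property, $t$ occupies position $\ell+1$ and lies on a $W^*$-cycle, so it is not in the true prefix. The outcome begins with the true prefix, whence $\ell=\ell^*$. Thus $t$ is the head, and $t\in C^*$ by Proposition 1(a). The ordering of the circuits now forces $t=t^*$. Since the outcome is consistent with $h$, all later alternatives other than $b$ and $c$ appear in the order $\succ$.

Finally, each $z^W$ has length $L=O(n^2)$, and its entries have $O(n^3)$ polls along any path. There are at most $2^{n^2}$ circuits, so Lemma 2 adds $O(L^2n^2)=O(n^6)$ polls. ∎
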